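# Fixed Weights in Hindsight: A Tight Separation Between Single and Double Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DUOL algorithm of Zhao, Hoi and Jin may revise one old weight whenever it adds a support vector. We ask whether a better initial choice of weights could replace such revisions. For every small γ, we construct a sequence in ℝ⁴ with margin γ on which DUOL, with the linear kernel and a large enough weight cap, makes at most four mistakes. On the same sequence, every assignment of fixed nonnegative weights makes Ω(γ⁻²) mistakes, even one chosen with knowledge of the whole sequence. The order γ⁻² is optimal. So is the dimension: for d ≤ 3, fixed nonnegative weights chosen in hindsight make at most d mistakes on any separable sequence. A random version of the sequence gives the same lower bound, in expectation, for randomized online algorithms with fixed weights of either sign. We also show that, in unrestricted dimension, the coefficient (1+ρ)/(1−ρ) in the DUOL mistake bound cannot be increased for any conflict threshold 0 < ρ < 1.

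## 1 Framework of Online Learning

We use the linear kernel on ℝᵈ and write a labeled example (x_t, y_t) as z_t = y_t x_t, with ‖z_t‖ ≤ 1. The learner starts from w₀ = 0. In trial t = 1, …, T:

1. It predicts with w_{t−1}. The trial is a *mistake* if the *score* ⟨w_{t−1}, z_t⟩ is at most 0.
2. It gives z_t a weight α_t, possibly *revises* earlier weights, and sets w_t = Σ_{s≤t} α_s z_s.

The sequence has *margin* γ > 0 if some unit vector has score at least γ on every example. It is *separable* if it has some positive margin. If ties are instead resolved by predicting +1, all our results remain valid, with y_t = −1 in the constructions.

## 2 Single and Double Updating

A learner has *fixed weights* if it never revises. This covers the rules

$$w_t=\mu_t w_{t-1}+\alpha_t z_t,\qquad \mu_t\ge0 .$$

Indeed, if all μ_t are positive, dividing w_t by μ₁⋯μ_t gives fixed weights and preserves the signs of all weights and scores. On a finite sequence, a zero μ_t can be replaced by a tiny positive number without losing any positive score. So a lower bound for fixed nonnegative weights applies to the Perceptron, ROMMA, ALMA₂ and the passive-aggressive algorithms, with any tuning.

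DUOL [1] has a threshold ρ ∈ [0,1) and a cap C on the weights. Put λ = 1/(1−ρ). An earlier example z_b with positive weight is *auxiliary* in trial t if

$$\langle w_{t-1},z_b\rangle\le0\quad\text{and}\quad\langle z_b,z_t\rangle\le-\rho .$$

When DUOL updates and an auxiliary example exists, it sets α_t = λ and raises that example's weight by λ. When it updates and none exists, it sets α_t = 1.

We treat both the *conservative* variant, which updates on mistakes, and the *aggressive* variant, which updates whenever the score is below 1. In our constructions the auxiliary example is unique whenever it exists, and the cap never binds.

Let M count the mistakes, and let M_d count those that have an auxiliary example. For sufficiently large C, Theorem 3 of [1] states that

$$M\le 2\min_f\Big(\tfrac12\|f\|^2+C\sum_t\max\{0,1-\langle f,z_t\rangle\}\Big)-\frac{1+\rho}{1-\rho}\,M_d. \tag{1}$$

## 3 Motivation

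Inequality (1) improves an upper bound for single updating. It leaves open whether a single-updating learner could have done equally well with other weights. We therefore compare DUOL with the best fixed weights *in hindsight*, which may depend on the entire sequence.

Hindsight is powerful, as the next proposition shows. We use a standard fact.

**Fact.** *Linearly dependent vectors with pairwise nonpositive inner products have a nontrivial dependence with nonnegative coefficients. Hence an open homogeneous halfspace of ℝᵈ contains at most d vectors with pairwise nonpositive inner products.*

To see this, write a dependence as an equality between two nonnegative combinations with disjoint supports. Their common value has squared norm at most 0.

**Proposition 1.** *On every separable sequence in ℝᵈ, at most d mistakes can be achieved in hindsight by either (a) nonnegative weights with at most one revision per trial, or (b) fixed weights of arbitrary sign.*

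*Proof.* (a) If ⟨z_s, z_{t+1}⟩ > 0 for some s ≤ t, raise α_s in trial t until z_{t+1} has positive score. Every misclassified example then has nonpositive inner product with all earlier examples, and the Fact applies.

(b) Let I be the set of t with z_t ∈ span(z₁, …, z_{t−1}). It omits at most d trials. We claim that the linear forms α ↦ Σ_{s<t} α_s⟨z_s, z_t⟩, for t ∈ I, are independent, so that all of them can be set to 1.

Suppose (c_t) is a dependence whose first nonzero entry is c_r, and let S = Σ c_t z_t. The coefficient of α_s gives ⟨S, z_s⟩ = 0 for s < r. The coefficient of α_r gives ⟨S, z_r⟩ = c_r‖z_r‖² ≠ 0. This contradicts r ∈ I. ∎

The remaining case, fixed nonnegative weights, is the one that the standard algorithms use. We show that it behaves differently from dimension four on. For fixed d and small γ, the worst-case numbers of mistakes in hindsight are as follows. The lower bound d comes from an orthonormal basis.

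| Weights chosen in hindsight | d ≤ 3 | d ≥ 4 |
|---|---|---|
| Nonnegative, one revision per trial | d | d |
| Fixed, either sign | d | d |
| **Fixed, nonnegative** | **d** (Theorem 3) | **Θ(γ⁻²)** (Theorem 1) |

On the sequence that proves the last entry, DUOL makes at most four mistakes without any hindsight.

## 4 Related Work

**Dual ascent and double updating.** DUOL [1, 2] builds on the dual ascent framework [3], in which the weights are nonnegative dual variables. We study the update rule of [1].

- [1] P. Zhao, S. C. H. Hoi, R. Jin. DUOL: A double updating approach for online learning. NIPS 2009.
- [2] P. Zhao, S. C. H. Hoi, R. Jin. Double updating online learning. JMLR 12, 2011.
- [3] S. Shalev-Shwartz, Y. Singer. Online learning meets optimization in the dual. COLT 2006.

**Single updating.** The Perceptron uses fixed weights in {0,1} and makes at most γ⁻² mistakes on a sequence with margin γ [4]. The algorithms in [5–7] choose their weights adaptively.

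- [4] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- [5] Y. Li, P. M. Long. The relaxed online maximum margin algorithm. NIPS 1999.
- [6] C. Gentile. A new approximate maximal margin classification algorithm. JMLR 2, 2001.
- [7] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer. Online passive-aggressive algorithms. JMLR 7, 2006.

**Lower bounds and separations.** The classical lower bound γ⁻² uses orthonormal examples, and so needs dimension γ⁻². Lower bounds for predictors in the span of past examples appear in [8, 9], and for first-order online methods in [10]. By Proposition 1(b), the span restriction alone cannot force more than d mistakes in hindsight.

The closest separation we know is in [11]. It gives an online algorithm with at most two mistakes on sequences where the Perceptron makes arbitrarily many. Our separation holds against all fixed nonnegative weights at once.

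- [8] J. Kivinen, M. K. Warmuth, P. Auer. The Perceptron algorithm versus Winnow. Artificial Intelligence 97, 1997.
- [9] M. K. Warmuth, S. V. N. Vishwanathan. Leaving the span. COLT 2005.
- [10] R. Zhang, J. Wu, L. Lin, P. L. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105.
- [11] N. Ho-Nguyen, F. Kılınç-Karzan, E. Nguyen, L. Shen. Efficient online large-margin classification via dual certificates. arXiv:2509.19670.

**Slow rotations.** Dragging a vector along slowly turning subspaces, with little loss of norm, is a classical device in the study of products of projections; see [12]. We use a one-sided version in which avoiding mistakes forces the vector to grow.

- [12] E. Kopecká, V. Müller. A product of three projections. Studia Mathematica 223, 2014.

## 5 The Hard Sequence

The sequence consists of *blocks*, each of which repeats one example. A learner with nonnegative weights and few mistakes must end every block with a positive score on that example.

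We use this constraint to stage a race between two coordinates of w. A slowly rotating series of blocks forces the leading coordinate to grow. The next example asks that the other coordinate be the larger one. This causes a mistake, and correcting it exchanges the two roles.

### 5.1 Construction

Let n ≥ 100 be a large integer, and set

$$\Delta=\frac{2\pi}{n},\quad \varepsilon=\frac{\Delta}{1000},\quad \delta=\frac{\varepsilon}{20},\quad K=\lfloor\Delta^{-2}\rfloor,\quad L=\lceil\delta^{-2}\rceil .$$

Every block has length at least L. Write w(1), …, w(4) for the coordinates of w in the standard basis e₁, …, e₄. Throughout, {i, j} = {1, 2}.

**Opening.** Take planar vectors u₁, …, u₄, independent of n, with lengths in [1/2, 1]. Each direction is obtained from the previous one by a counterclockwise turn through an angle in (0, π/2). Section 5.3 specifies them. Place the plane in span(e₁, e₃) so that u₄ points along e₃ and the turn from e₁ to e₃ is counterclockwise. The first four blocks use the examples

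$$o_k=\frac{u_k+\delta\|u_k\|e_4}{\sqrt{1+\delta^2}},\qquad k=1,\dots,4 .$$

**Stages.** There follow K stages, with i = 1, 2, 1, 2, … in turn. A stage begins with a *pump* of n²+1 blocks, with examples

$$-\sin(k\Delta)\,e_i+\cos(k\Delta)\,e_3+\varepsilon e_4,\qquad k=0,\dots,n^2 .$$

It ends with one *test* block, with example

$$q_i=e_j-e_i+\varepsilon(e_4-\varepsilon e_3).$$

These vectors have norm at most 3/2, and are presented after normalization to unit length. In Section 5.2 the normalization is absorbed into the weights. The vector e₄ separates the whole sequence with margin at least δ/3.

### 5.2 Fixed weights

Call an assignment of fixed real weights *corrective* if, at the end of every block, w has positive score on that block's example. Write V₊ = max{V, 0}.

**Lemma 1 (one turn).** *Let a, b be orthonormal and orthogonal to e₄. Let 0 < θ < π/2 and η > 0, and put*

$$a'=a\cos\theta+b\sin\theta,\quad b'=-a\sin\theta+b\cos\theta,\quad z=b+\eta e_4,\quad z'=b'+\eta e_4 .$$

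*For a vector w, define h = ⟨w,a⟩ and V = ⟨w, e₄−ηb⟩. Define h′ and V′ likewise from a′ and b′. Adding a multiple of z to w changes neither h nor V. Moreover:*

*(i) V′ = V + η tan(θ/2)(h+h′).*

*(ii) If ⟨w,z⟩ ≥ 0, then h′ ≥ h cos θ − ηV₊ sin θ.*

*(iii) If ⟨w,z′⟩ ≥ 0, then h ≤ h′ cos θ + ηV′₊ sin θ.*

*Proof.* Both a and e₄−ηb are orthogonal to z. Part (i) follows from b−b′ = tan(θ/2)(a+a′).

We have ⟨w,z⟩ = (1+η²)⟨w,b⟩ + ηV. So ⟨w,z⟩ ≥ 0 implies ⟨w,b⟩ ≥ −ηV₊, and (ii) follows from the definition of a′. In the same way, ⟨w,z′⟩ ≥ 0 implies ⟨w,b′⟩ ≥ −ηV′₊. Then (iii) follows from a = a′cos θ − b′sin θ. ∎

Let Φ(w) = w(4) − εw(3). Say that *coordinate i leads* if

$$|w(j)|\le 2w(i)\quad\text{and}\quad\Phi(w)\le w(i).$$

**Lemma 2 (opening).** *If n is large enough in terms of u₁, …, u₄, then coordinate 1 leads after the opening under every corrective assignment.*

*Proof.* Apply Lemma 1 with η = δ, with b = u_k/‖u_k‖, and with a the clockwise quarter turn of b. Let h_k and V_k be the values during block k. In the first block w is a multiple of o₁, so h₁ = V₁ = 0.

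Suppose h_k ≥ 0 and V_k ≤ A_kδh_k, where A_k ≥ 0 depends only on the turning angles. Let θ_k be the next angle. For small δ, part (ii) gives h_{k+1} ≥ ½h_k cos θ_k ≥ 0. Part (i) then gives V_{k+1} ≤ A_{k+1}δh_{k+1} for another such constant.

After block 4 we have w(1) = h₄, w(2) = 0 and w(3) ≥ −δ(V₄)₊. For small δ it follows that

$$\Phi(w)=V_4-(\varepsilon-\delta)w(3)\le2(V_4)_+\le h_4 .\qquad∎$$

**Lemma 3 (pump).** *Suppose a corrective assignment makes at most K mistakes, and coordinate i leads before a pump for i. After the pump, H = w(i) satisfies H ≥ 0, |w(j)| ≤ H/10 and Φ(w) ≤ H/10.*

*Proof.* Apply Lemma 1 with θ = Δ and η = ε. In block k, take a = cos(kΔ)e_i + sin(kΔ)e₃ and b = −sin(kΔ)e_i + cos(kΔ)e₃. Let h_k and V_k be the values during that block. Then h₀ and V₀ equal w(i) and Φ(w) before the pump, so h₀ ≥ 0 and V₀ ≤ h₀.

Let m_k = 1 if the first trial of block k is a mistake, and m_k = 0 otherwise. We prove by induction on k ≥ 1 that

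$$h_k\ge e^{\Delta^2(1/3-m_k)}\,h_{k-1}. \tag{2}$$

Assume (2) up to index k ≥ 0. Since Σm_k ≤ Δ⁻²,

$$0\le h_l\le e^{\,1-(k-l)\Delta^2/3}\,h_k\qquad(0\le l\le k). \tag{3}$$

We have Δ² < 0.004, so 2tan(Δ/2) ≤ 1.01Δ and (1−e^{−Δ²/3})⁻¹ ≤ 3.01Δ⁻². Summing (i) and using (3) gives

$$V_k\le V_0+2\varepsilon\tan(\Delta/2)\sum_{l\le k}h_l\le h_0+\frac{h_k}{100}\le3h_k. \tag{4}$$

The assignment is corrective, so (ii) applies at the end of block k:

$$h_{k+1}\ge(1-0.503\Delta^2)\,h_k\ge e^{-2\Delta^2/3}h_k .$$

This proves (2) at index k+1 when m_{k+1} = 1. It also gives h_k ≤ 2h_{k+1}, so V_{k+1} ≤ 7h_{k+1} by (i) and (4). If m_{k+1} = 0, then (iii) applies as well:

$$h_k\le(\cos\Delta+0.007\Delta^2)\,h_{k+1}\le e^{-\Delta^2/3}h_{k+1}.$$

This completes the induction.

At k = n² the frame has made n full turns, so h_k = H and V_k = Φ(w). Since n²Δ² = 4π², inequality (3) gives h₀ ≤ H/20. The pump does not change w(j), so |w(j)| ≤ 2h₀ ≤ H/10. Finally, (4) gives Φ(w) ≤ H/20 + H/100. ∎

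**Lemma 4 (race).** *For large n, every corrective assignment makes at least K mistakes.*

*Proof.* Suppose it makes fewer. We show that if i leads at the start of its stage, then the stage contains a mistake and j leads at its end. With Lemma 2, this gives a mistake in each of the K stages, a contradiction.

By Lemma 3, the first trial of the test block has score

$$\langle w,q_i\rangle=w(j)-H+\varepsilon\Phi(w)\le-0.89H\le0,$$

so it is a mistake.

Let w′ = w + βq_i be the classifier after the test block. Since ⟨w′,q_i⟩ > 0 and ‖q_i‖² ≤ 2.1, we have β ≥ 0.4H. Consequently

$$w'(j)\ge\beta-\tfrac{H}{10}\ge\tfrac34\beta,\qquad |w'(i)|=|H-\beta|\le\tfrac32\beta,\qquad \Phi(w')\le\tfrac{H}{10}+2\varepsilon\beta\le\tfrac34\beta .$$

Thus j leads. ∎

### 5.3 DUOL

We now choose the opening so that DUOL has finished learning before the first stage.

**Lemma 5.** *For each ρ ∈ [0,1) and each variant of DUOL, there is an opening such that the following holds for large n and all block lengths at least L.*

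*(a) Conservative DUOL with C ≥ 1+λ makes four mistakes and one double update.*

*(b) Aggressive DUOL with C ≥ δ⁻² makes three mistakes.*

*Proof.* We use planar coordinates in which u₁ = (1,0). After a bounded number of updates, true scores and inner products differ from their planar values by O(δ²). Strict planar inequalities therefore persist for large n. A copy of the current example is never auxiliary.

(a) Choose φ ∈ (0, π/6) with sin(φ/2) = (1−ρ)/4. Set

$$u_4=-(\cos\varphi,\sin\varphi),\qquad p=-\lambda(u_1+u_4)=\tfrac12\big(-\sin\tfrac\varphi2,\ \cos\tfrac\varphi2\big),\qquad u_3=\tfrac12(p-u_1).$$

The vector u₃ has length in [1/2, 3/4] and polar angle ψ ∈ (5π/6, π). Let u₂ be the unit vector at angle ψ/2. The three turns are ψ/2, ψ/2 and π+φ−ψ, all in (0, π/2).

Block 1 causes one mistake and gives planar part u₁. Block 2 causes no update.

Block 3 causes two mistakes, because ⟨u₁,u₃⟩ < 0 and ⟨u₁+u₃,u₃⟩ = −3/16. Both updates are single, since o₁ has positive score before each. The planar part is now p, and ⟨p,u₃⟩ > 0.

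At the start of block 4,

$$\langle p,u_4\rangle=\langle p,u_1\rangle<0,\qquad \langle u_1,u_4\rangle=-1+\tfrac18(1-\rho)^2<-\rho .$$

So there is a fourth mistake, and o₁ is the only auxiliary example. The double update cancels the planar part exactly, because all the o_k share the factor (1+δ²)^{−1/2}. The classifier is now a positive multiple of e₄ and never errs again.

(b) Take u₂ = (3/5, 4/5), u₃ = (−7/25, 24/25) and u₄ = (−1, 0). All three turns are acute.

The first trial is a mistake, after which o₁ has score exactly 1. Blocks 2 and 3 start with planar scores 0.6 and 0.32. Each causes one single update and no mistake. The planar part is then (1.32, 1.76).

Block 4 begins with two mistakes, at planar scores −1.32 and −0.32. Both updates are single, since o₁, o₂ and o₃ have positive scores before each. The planar part becomes (−0.68, 1.76), whose scores on u₁, …, u₄ are

$$-0.68,\quad 1,\quad 1.88,\quad 0.68 .$$

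For large n we have ⟨o₁,o₄⟩ ≤ −ρ. So each further trial adds λ(o₁+o₄), until the score of o₄ reaches 1. The added vector is a multiple of e₄, and raises all four scores by 2λδ²/(1+δ²). The total rise is 0.32+o(1). Hence o₁ stays auxiliary throughout, the process ends within the block, and all weights stay below δ⁻².

Now w(4) ≥ 0.3/δ, and the rest of w has norm below 2. Every later example is a unit vector with fourth coordinate at least 2ε/3 = 40δ/3. Its score is at least 4 − 2 > 1, so there are no more mistakes or updates. ∎

## 6 Mistake Bounds

### 6.1 The separation

**Theorem 1.** *There is an absolute constant c > 0 with the following property. Fix ρ ∈ [0,1) and a variant of DUOL. For every sufficiently small γ, there is a sequence of O(γ⁻⁶) examples in ℝ⁴ with margin γ on which:*

*(a) every assignment of fixed nonnegative weights makes at least cγ⁻² mistakes;*

*(b) DUOL makes at most four mistakes, provided C ≥ 1+λ in the conservative variant, or C ≥ γ⁻² in the aggressive variant.*

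*Proof.* Take the largest n with δ ≥ 3γ, the opening from Lemma 5, and blocks of length L. Then K ≥ cγ⁻² with c = 10⁻¹⁰. The length is (4+K(n²+2))L = O(γ⁻⁶). Part (b) is Lemma 5.

With nonnegative weights, the score of a block's example cannot decrease during the block. If it is nonpositive at the end of some block, then all L ≥ K trials of that block were mistakes. Otherwise the assignment is corrective, and Lemma 4 applies. ∎

By the Perceptron bound [4], the order γ⁻² is the largest possible in any dimension. Conservative DUOL avoids all but four of these mistakes by revising one weight once.

Proposition 1(b) shows that part (a) needs nonnegativity. For online algorithms, that assumption can be dropped by hiding where the blocks end.

**Theorem 2.** *In the setting of Theorem 1, there is a distribution over finite sequences in ℝ⁴ with margin γ such that part (b) holds almost surely, while every online algorithm with fixed real weights, randomized or not, makes at least cγ⁻²/2 mistakes in expectation.*

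*Proof.* Use the same blocks. After the L-th trial of a block, and after each later one, end the block independently with probability 1/L. Lemma 5 still applies.

Call such a trial *risky* if the block's example has nonpositive score after the update. Let R count the risky trials. Let B be the event that the resulting assignment is not corrective, which means that some block ends at a risky trial. Then P(B) ≤ E[R]/L.

A risky trial that does not end its block is followed by a mistake. Hence

$$\mathbb E[M]\ge(1-1/L)\,\mathbb E[R]\ge(L-1)\,\mathbb P(B)\ge K\,\mathbb P(B).$$

Lemma 4 gives E[M] ≥ K(1−P(B)). Averaging the two bounds proves the claim. ∎

### 6.2 Four dimensions are necessary

**Theorem 3.** *For d ≤ 3, every separable sequence in ℝᵈ has an assignment of fixed nonnegative weights with at most d mistakes.*

*Proof.* Let e be a unit separator, and let P be the orthogonal projection onto e^⊥. All assignments below have α₁ > 0, so their classifiers satisfy ⟨w,e⟩ > 0. For any example z it follows that

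$$\langle w,z\rangle\le0\quad\Longrightarrow\quad\langle Pw,Pz\rangle<0. \tag{5}$$

If we reach Pw = 0, we set all later weights to zero and make no more mistakes.

Set α₁ = 1 and use zero weights until the second mistake, say on z. If there is none, we are done, and for d = 1 this is forced by (5). For d = 2, the vectors Pw and Pz point in opposite directions on a line. A positive weight on z then gives Pw = 0.

Let d = 3. We maintain two assignments for the trials so far. Both are correct except on the two trials just described, and their current classifiers satisfy

$$\langle Pw,Pw'\rangle<0 .$$

By (5), we can start with w and w′ = w+αz for large α. Scores are linear in the weights, so every nonzero nonnegative combination of the two assignments is also correct outside those two trials.

For the next example z there are three cases.

1. *Both scores are positive.* Give z weight zero in both assignments.
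2. *Exactly one score is positive.* Some point of the segment [w,w′] has score zero, and (5) applies to it. Moving slightly toward the correct endpoint gives w″ with ⟨w″,z⟩ > 0 and ⟨Pw″,Pz⟩ < 0. Continue with the pair w″ and w″+αz, for large α.
3. *Neither score is positive.* Then Pw, Pw′ and Pz lie in a plane and have pairwise negative inner products. The Fact gives aPw + bPw′ + αPz = 0 with a, b, α ≥ 0 not all zero. Since Pz ≠ 0, we have a+b > 0. Combine the assignments with coefficients a and b, and give z weight α. This costs a third mistake and makes the projection zero.

If the third case never occurs, either assignment has only two mistakes. ∎

### 6.3 The number of revisions

In hindsight, the total number of revisions needed to remove the dependence on γ can be bounded in terms of d alone.

**Theorem 4.** *Consider nonnegative weights chosen in hindsight, with any number of revisions allowed per trial.*

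*(a) On every separable sequence in ℝᵈ, a total of d² revisions suffices to make at most d mistakes.*

*(b) For d ≥ 4 and γ small enough in terms of d, there is a sequence with margin γ on which every assignment with fewer than ⌊d/4⌋ revisions makes at least cγ⁻²/d mistakes.*

*Proof.* (a) Let t₁ = 1. Given t_k, let t_{k+1} be the first t > t_k such that no vector in cone(z₁, …, z_{t_k}) has positive score on all of z_{t_k+1}, …, z_t. Stop if there is no such t.

Ville's theorem of the alternative says that, for any real matrix A, either Aα > 0 for some α ≥ 0, or yᵀA ≤ 0 for some probability vector y. It gives a convex combination S_{k+1} of z_{t_k+1}, …, z_{t_{k+1}} with ⟨S_{k+1}, z_s⟩ ≤ 0 for all s ≤ t_k. Together with S₁ = z₁, these vectors have pairwise nonpositive inner products and lie in an open homogeneous halfspace. By the Fact, there are at most d indices t_k.

In trial t_k, choose a vector of the cone that is correct on all trials strictly between t_k and the next index, or on all remaining trials if t_k is the last. By Carathéodory's theorem it is a nonnegative combination of at most d examples. Add a large enough multiple of it to w. Mistakes then occur only at the indices t_k.

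(b) Let r = ⌊d/4⌋. Concatenate r copies of the sequence from Theorem 1, each with margin γ√r, in mutually orthogonal subspaces. The result has margin γ. Some copy has no revised weight, and its scores depend only on its own weights. That copy causes at least cγ⁻²/r mistakes. ∎

### 6.4 The conflict discount is optimal

DUOL can be far better than (1) suggests. Even so, the coefficient of M_d in (1) cannot be raised.

**Theorem 5.** *For each ρ ∈ (0,1) there is a constant A_ρ with the following property. For every m ≥ 1 there is a separable sequence, in dimension m+O_ρ(1), on which both variants of DUOL with C ≥ 1+λm have M_d = m, and the right side of (1) is at most M+A_ρ.*

*Proof.* Since λ > 1, we can fix ℓ and c₀, …, c_ℓ ≥ 0 with

$$\sum_i c_i=\sqrt{2\lambda},\qquad\sum_i c_i^2=2\lambda-2 .$$

Indeed, under the first constraint the second sum takes every value in [2λ/(ℓ+1), 2λ].

Let a₀, a₁, a₂, e₁, …, e_{m+ℓ} be orthonormal, and put e_k = 0 for k ≤ 0. For integers k ≤ m, define r_k = Σ_i c_i e_{k+i} and R_k = Σ_{l≤k} r_l. These vectors have nonnegative coordinates, and R₀ does not depend on m. For 1 ≤ k ≤ m,

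$$\|r_k\|^2=2\lambda-2,\qquad\langle r_k,R_{k-1}\rangle=\sum_{i<i'}c_ic_{i'}=1. \tag{6}$$

Fix a positive integer N ≥ ‖R₀‖². In a new orthogonal subspace, choose b₁, …, b_N with Gram matrix I − ‖R₀‖²J/N², where J is the all-ones matrix. This matrix is positive semidefinite. The vectors v_s = R₀/N + b_s are orthonormal and sum to R₀+b, where b = Σb_s.

Write [k] for k mod 2, and put

$$g=\tfrac12(a_2-a_1),\qquad s_k=\frac{a_{[k]}-a_{[k-1]}+r_k}{\lambda}-a_{[k]} .$$

Then ‖s_k‖ = 1 and ⟨s_k, a_{[k]}⟩ = −ρ. Present the sequence

$$v_1,\dots,v_N,\ a_0,\ a_1,\ g,\ g,\ s_1,\dots,s_m .$$

The first N+4 trials are mistakes. Their scores are zero, except that the first copy of g has score −1/2. None has an auxiliary example: the only misclassified earlier example is the first copy of g, when the second arrives.

We claim that, just before s_k,

$$w=a_{[k-1]}+a_2+b+R_{k-1}.$$

This holds for k = 1. Given the claim, (6) shows that s_k has score zero. So does a_{[k]}, which is therefore auxiliary. No other example is auxiliary:

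- The examples a_{[k−1]} and v_s have score at least 1.
- For l < k we have ⟨r_l,R_{k−1}⟩ ≥ ⟨r_l,R_l⟩ = 2λ−1. So s_l has score at least min{1, (2λ−2)/λ} > 0.
- For odd k, the example g has score 1/2. For even k, we have ⟨g,s_k⟩ = 1/(2λ) > 0.

The double update adds λ(s_k+a_{[k]}) = a_{[k]} − a_{[k−1]} + r_k, which proves the claim for k+1. Thus every trial is a mistake, the two variants coincide, and M_d = m.

Finally, let

$$f=a_0+a_1+3a_2+b+\sqrt{2\lambda}\sum_{k=1}^{m+\ell}e_k .$$

It has score 1 on a₀, a₁, g and every s_k. It has score at least 1 on every v_s, because no coordinate of R₀ exceeds √(2λ). Also ‖f‖² ≤ 2λm + A_ρ, with A_ρ = 11+N+2λℓ. Since (1+ρ)/(1−ρ) = 2λ−1, the right side of (1) is at most m+A_ρ ≤ M+A_ρ. ∎

Letting m grow shows that (1) fails with any larger coefficient of M_d.

## 7 Conclusions

- In four dimensions, a single revision can reduce the number of mistakes from order γ⁻² to four, even when the competing fixed nonnegative weights are chosen in hindsight. Both the order and the dimension are optimal.
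- For online algorithms, neither randomization nor negative weights removes the gap.
- For 0 < ρ < 1, the discount per double update in the DUOL bound is optimal in unrestricted dimension.
- Future work: our hard sequence uses the linear kernel and many repeated examples. We do not know the shortest such sequence, or the corresponding answer for the Gaussian kernel. The gap between ⌊d/4⌋ and d² revisions in Theorem 4 also remains open.
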